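# Almost Global Dynamic Matching Over Directed Proximity Networks by Gradient-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic matching problem, two groups of single integrators must pair up and meet using only limited-range sensing. The existing gradient-based controller is guaranteed to succeed only near a matched state or on a complete graph. We give almost global solutions that use no communication, memory, identifiers, or common coordinate frame. One group stays at rest and needs no sensors. The moving group knows a bound on the group sizes and a lower bound on the spacing of the resting agents. Suppose that the resting agents form a connected proximity graph at a radius slightly below the sensing range, and that at least as many moving agents start within this radius of them. We construct an explicit twice continuously differentiable objective function whose gradient flow achieves matching from almost every such initial state. Up to the margin in the radius, connectivity is necessary for this guarantee among controllers that keep matched states stable and leave an agent at rest when it senses no possible partner. In dimension at least two, a second, discontinuous controller achieves matching under the same conditions with a polynomial bound on the convergence time. Finally, we apply the results to random planar deployments and to time-invariant directed graphs.

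## I. Introduction

The gradient-flow method turns a coordination task into an objective function whose gradient can be computed from local measurements. Its main weakness is the presence of undesired equilibria. This weakness is severe when the task contains a combinatorial choice, since a state can look correct to every agent and still be wrong globally.

Watanabe, Sakurama, and Ahn [1] asked whether unidirectional edges can be used to remove such equilibria. As an application, they studied *dynamic matching*, in which two groups with different sensing ranges must form pairs and meet. They proved local attractiveness of the nondegenerate matched states [1, Theorem 4], and global attractiveness when the ranges make the graph complete [1, Theorem 5]. These results leave out the main case of interest, in which a spare agent is many sensing ranges away from the only available partner.

Other solutions to assignment problems use more resources. The algorithms in [2], [3] store lists of targets and record which are taken. The distance-optimal strategies in [4] use communication. The memoryless algorithm in [5] needs unlimited visibility. Gradient methods based on local sensing appear in [6], [7]. To our knowledge, no memoryless and communication-free controller was known to achieve matching under a connectivity condition alone.

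This paper shows that unidirectional edges between the groups are enough. Group B stays at rest, and its agents are called *targets*. Group A has sensing range $\delta_{\rm A}$ and knows two constants: a bound $N$ on the group sizes, and a small length $\sigma$ such that targets are more than $5\sigma$ apart. Put $R=\delta_{\rm A}-4\sigma$. Our contributions are the following.

(i) Suppose that the targets are connected at radius $R$ and that at least as many agents of group A start within distance $R$ of them. An explicit gradient flow then achieves matching from almost every initial state. If there are fewer such agents, they stop within $\sigma$ of distinct targets (Theorem 1).

(ii) If the targets are disconnected at radius $\delta_{\rm A}$, no controller with two natural regularity properties gives this guarantee, even if group B senses and moves (Theorem 2).

(iii) In dimension $d\ge2$, under the conditions for exact matching in (i), a discontinuous controller reaches any accuracy $\varepsilon\sigma$ in time polynomial in $N$, $\delta_{\rm A}/\sigma$, and $\log(1/\varepsilon)$. The bound holds uniformly for almost all initial positions of group A (Theorem 3).

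(iv) We find the sharp sensing range for random planar deployments with resting targets (Corollary 1). On time-invariant graphs in which agents that share a target sense each other, the gradient flow finds a maximum matching from almost every initial state (Theorem 4).

Several ingredients have precedents. Our first objective function contains a product like the missed-detection probability in [8]. Harmonic potentials exclude local minima for a single robot in [9]. Dimension counts are used to study second-order critical points in [10]. Our second controller stores hop counts in small displacements. Hop counts are standard in communicating swarms [11], and memoryless robots store data in their positions in [12]. The main new step is to show that the second-order optimality conditions of a finite-range function imply a Hall-type condition on the sensing graph.

Section II collects preliminaries, and Section III states the problem. Section IV presents the controllers and the main theorems. Section V gives the applications, and Section VI concludes. The longer proofs are in the Appendix.

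## II. Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $a_+=\max\{a,0\}$, and $\langle Q,M\rangle=\operatorname{tr}(Q^\top M)$. The gradient with respect to $x_i$ is $\nabla_i$. The first and second derivatives of $V$ in a direction $\xi$ are $DV[\xi]$ and $D^2V[\xi]$. A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite. "Null" and "almost every" refer to Lebesgue measure.

A function is *semiconcave* if it is locally the sum of a concave function and a quadratic. This property is preserved by sums, minima, multiplication by nonnegative $C^{1,1}$ functions, and composition with a nondecreasing $C^{1,1}$ outer function. The gradient of a semiconcave function $E$ locally satisfies
$$\langle\nabla E(X)-\nabla E(X'),X-X'\rangle\le C\|X-X'\|^2$$
wherever it exists.

We use four known facts.

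- **F1** [13]. A bounded gradient trajectory of a $C^2$ semialgebraic function has finite length. Hence it converges to a critical point.
- **F2** [14]. For a forward complete gradient flow of a $C^2$ function, the initial states that converge to a critical point with a negative Hessian eigenvalue form a null set. This is the saddle-avoidance theorem applied to the time-one map.
- **F3** [15]. If a semialgebraic set of pairs $(X,Y)$ projects onto a set of $Y$ of positive measure, then it contains the graph of a $C^1$ map $Y\mapsto X$ on a nonempty open set.
- **F4** [16]. A bounded measurable vector field has Filippov solutions on $[0,\infty)$ from every point. Locally uniform limits of solutions are solutions.

### B. Graph Theory

A *matching* is a set of disjoint edges. A matching is maximum if some vertex cover has the same size. By Hall's theorem, one side of a bipartite graph can be matched into the other if and only if each of its subsets $I$ has at least $|I|$ neighbors.

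For points $Y=[y_j]$, let $G_r(Y)$ be the undirected graph joining $j\ne k$ when $\|y_j-y_k\|<r$.

## III. Problem Setting

### A. Target System

We use the model of [1]. Groups A and B have index sets $\mathcal N_{\rm A},\mathcal N_{\rm B}$ and sizes $1\le n_{\rm A},n_{\rm B}\le N$. Their positions in $\mathbb R^d$ are $X=[x_i]_{i\in\mathcal N_{\rm A}}$ and $Y=[y_j]_{j\in\mathcal N_{\rm B}}$. Each agent controls its own velocity.

An agent senses all agents within the range of its group. The ranges satisfy $\delta_{\rm A}\ge\delta_{\rm B}\ge0$, so the sensing graph is directed and depends on the state.

A *local rule* gives, for each group, an agent's velocity as a function of the unordered relative positions and the groups of the agents it senses. It may depend on $d$, $N$, the ranges, and a constant $\sigma\in(0,\delta_{\rm A}/9]$. It may not depend on $n_{\rm A}$ or $n_{\rm B}$.

We call $Y$ *separated* if $\|y_j-y_k\|>5\sigma$ for all $j\ne k$. Let
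$$R=\delta_{\rm A}-4\sigma\ge5\sigma .$$

**Assumption 1.** The initial configuration $Y$ is separated, and $G_R(Y)$ is connected.

If the targets are distinct and $G_{\delta_{\rm A}}(Y)$ is connected, Assumption 1 holds for all sufficiently small $\sigma$.

### B. Control Objective

For $n_{\rm A}\ge n_{\rm B}$, the target set is
$$\mathcal T=\{(X,Y):\ x_{\alpha(j)}=y_j\text{ for all }j,\text{ for some injection }\alpha:\mathcal N_{\rm B}\to\mathcal N_{\rm A}\}.$$
A solution *achieves matching* if its distance from $\mathcal T$ tends to zero. A local rule is *regular* if it has the following properties.

- **C1)** An agent that senses no member of the other group has zero velocity.
- **C2)** For all $n_{\rm B}\le n_{\rm A}\le N$, every point of $\mathcal T$ with separated $Y$ is a Lyapunov stable equilibrium.

Let $\nu$ be the number of agents of group A that are initially at distance less than $R$ from some target. A lower bound on such a count is needed when group B rests, because by C1 an agent that senses no target never moves.

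*Problem 1.* Design a regular local rule that achieves matching from almost every initial state with $\nu\ge n_{\rm B}$, for as large a class of configurations $Y$ as possible.

Excluding a null set is natural. Under a locally Lipschitz rule, two agents of the same group that start at the same point never separate.

**Example 1.** Put three targets on a line at $0$, $0.9\delta_{\rm A}$, and $1.8\delta_{\rm A}$. Put two agents of group A on the first target and one on the second. Assumption 1 holds for small $\sigma$, and $\nu=n_{\rm B}$. In every maximal clique, the locally smaller group is already matched. Both objective functions used for matching in [1] therefore vanish, although the third target has no partner.

## IV. Main Result

In both of our controllers, group B has zero velocity. Thus $Y$ is a parameter, and derivatives are taken in $X$ unless stated otherwise.

### A. Controller Design

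Let $\mathcal P\subset\mathcal N_{\rm A}\times\mathcal N_{\rm B}$ be a set of allowed pairs. In Problem 1 all pairs are allowed. For use in Section V-B, Lemmas 1 and 2 treat an arbitrary $\mathcal P$ and also permit $R=\infty$.

With $\kappa=\min\{1/(2N),\,1/(28d^2)\}$, define
$$\rho(z)=1-\Big(1-\frac{\|z\|^2}{\sigma^2}\Big)_+^3,\qquad h(z)=\kappa\Big(1+\frac{\|z\|^2}{\sigma^2}\Big)^{-4d}\Big(1-\frac{\|z\|^2}{R^2}\Big)_+^3 .$$
For each target $j$, let
$$q_j=\prod_{i:(i,j)\in\mathcal P}\rho(x_i-y_j),\qquad m_j=1-\sum_{i:(i,j)\in\mathcal P}h(x_i-y_j),\qquad v_j=m_jq_j .$$
Note that $1/2\le m_j\le1$. The first controller is the gradient flow
$$\dot x_i=-\nabla_iV,\qquad V=\sum_{j\in\mathcal N_{\rm B}}v_j. \tag{1}$$
The function $V$ is nonnegative, $C^2$, and semialgebraic in $(X,Y)$. It is invariant under Euclidean motions, so (1) needs no common frame.

For $(i,j)\in\mathcal P$, we say that agent $i$

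- is *linked* to $j$ if $\|x_i-y_j\|<R$;
- is *docked* at $j$ if $\|x_i-y_j\|<\sigma$;
- *occupies* $j$ if $x_i=y_j$.

Thus $v_j=0$ exactly when $j$ is occupied. For $(i,j)\in\mathcal P$,
$$\nabla_iv_j=-q_j\nabla h(x_i-y_j)+m_j\Big(\prod_{i'\ne i:\,(i',j)\in\mathcal P}\rho(x_{i'}-y_j)\Big)\nabla\rho(x_i-y_j).$$
The first term vanishes unless $i$ is linked to $j$, and the only other agents it involves are docked at $j$. The second vanishes unless $i$ is docked at $j$, and it involves only agents linked to $j$. So (1) uses only positions within distance $R+\sigma$. Moreover,
$$\dot x_i=\sum_jc_{ij}(X)(y_j-x_i), \tag{2}$$
where the $c_{ij}\ge0$ are continuous and vanish unless $i$ is linked to $j$.

The idea is as follows. An unoccupied target pulls nearby agents slightly off their own targets. Those targets then begin to attract, and the effect spreads until it reaches a spare agent.

**Lemma 1.** *Let $Y$ be separated. The flow (1) has the following properties.*

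*(a) Every trajectory converges. For almost every $X(0)$, the limit is second-order critical.*

*(b) An agent is linked to some target in the limit if and only if it is linked to some target initially.*

*(c) Every state with $V=0$ is a Lyapunov stable equilibrium, also under perturbations of $Y$. Convergence to such a state is exponential if $n_{\rm A}=n_{\rm B}$.*

*Proof.* See Appendix A. ∎

The next lemma is the core of the analysis. At a given state, let $S$ be the set of unoccupied targets. Let $\Gamma$ be the set of agents linked to a target in $S$.

**Lemma 2.** *For almost every separated $Y$, every second-order critical point of $V$ has the following properties.*

*(a) The agents in $\Gamma$ are docked at pairwise distinct targets in $S$.*

*(b) The agents of any nonempty set $I\subset\Gamma$ are together linked to more than $|I|$ targets in $S$.*

*Proof.* See Appendix B. ∎

### B. Solution to Problem 1

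**Theorem 1.** *Let $d\ge1$, and let all pairs be allowed. Then (1) is a regular local rule. For almost every initial state $(X(0),Y)$ satisfying Assumption 1, the trajectory converges and the following hold.*

*(a) If $\nu\ge n_{\rm B}$, matching is achieved. If also $n_{\rm A}=n_{\rm B}$, the convergence is exponential.*

*(b) If $\nu<n_{\rm B}$, the $\nu$ initially linked agents converge to points within $\sigma$ of $\nu$ distinct targets.*

*Proof.* The rule is local because $R+\sigma<\delta_{\rm A}$. Property C1 follows from (2), and C2 from Lemma 1(c). By Lemma 1(a) and Fubini's theorem, Lemma 2 applies to the limit for almost every initial state.

Suppose that $S$ is a nonempty proper subset of $\mathcal N_{\rm B}$ in the limit. By connectivity, there are $j\in S$ and $k\notin S$ with $\|y_j-y_k\|<R$. An agent occupying $k$ then belongs to $\Gamma$ but is not docked at a target in $S$. This contradicts Lemma 2(a). So $S=\emptyset$ or $S=\mathcal N_{\rm B}$.

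If $S=\emptyset$, the limit is in $\mathcal T$, and Lemma 1(b) gives $\nu\ge n_{\rm B}$.

If $S=\mathcal N_{\rm B}$, Lemma 1(b) shows that $\Gamma$ consists of the $\nu$ initially linked agents. Lemma 2(b) gives $\nu<n_{\rm B}$, and Lemma 2(a) gives the conclusion of (b).

Hence $\nu$ determines which case occurs. The rate in (a) follows from Lemma 1(c). ∎

The connectivity condition cannot be weakened beyond the margin $4\sigma$, even if group B takes part in the motion.

**Theorem 2.** *Let $Y$ be separated. Suppose that $\mathcal N_{\rm B}$ splits into nonempty sets $K,K'$ with $\|y_j-y_k\|>\delta_{\rm A}$ for all $j\in K$ and $k\in K'$. Take any $n_{\rm A}$ with $n_{\rm B}\le n_{\rm A}\le N$ and any regular local rule. Then there is a nonempty open set of $X(0)$ with $\nu=n_{\rm A}$ from which no solution achieves matching.*

*Proof.* Place all agents of group A on targets in $K$, covering each of them. This is a matched state of the smaller system $\mathcal N_{\rm A}\cup K$. Choose $\varepsilon\in(0,\sigma)$ such that all distances between $K$ and $K'$ exceed $\delta_{\rm A}+2\varepsilon$. By C2, solutions of the smaller system that start sufficiently near this state stay within $\varepsilon$ of it.

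Now consider the full system from the same initial positions. As long as $K'$ is out of range of the other agents, it rests by C1, and the other agents follow the smaller system. The bound above shows that this situation lasts forever. Hence the targets in $K'$ are never approached. ∎

**Remark 1.** If $n_{\rm A}<n_{\rm B}$, Theorem 1(b) assigns distinct partners but leaves a position error below $\sigma$. Exact matching follows by exchanging the roles of the groups, provided the hypotheses of Theorem 1(a) then hold with the range $\delta_{\rm B}$. We do not obtain exact matching when only the smaller group can sense.

### C. Matching in Polynomial Time

Theorem 1 does not bound the length of the transient. Trajectories can linger near saddle points, and the attraction weakens at each hop. The second controller removes both effects.

Let $d\ge2$, and measure lengths in units of $\sigma$. Then $\sigma=1$, $R\ge5$, and $\delta_{\rm A}=R+4$. Write $j\sim k$ for adjacency in $G_R(Y)$, and set
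$$\tau=\frac1{2N},\qquad\mu=\frac1{32N^3},\qquad\gamma=\frac1{4N(R+1)^2},\qquad\eta=\frac{10^{-5}}{N^7R}.$$

The baseline objective function is
$$E=\mu\sum_jr_j^2+\sum_i\sum_j\sum_{k\sim j}\big(r_k-\tau-\|x_i-y_j\|\big)_+^2,\qquad r_j=\min\{1,\min_i\|x_i-y_j\|\}.$$
Call $j$ *vacant* if $r_j=1$. When there is a vacant target and $\nabla E$ is small, $r_j/\tau$ turns out to be close to $2N$ minus the number of hops from $j$ to a vacant target.

Next we define an attraction toward target $k$. Let $\Lambda_{jk}$ be the line through $y_j$ and $y_k$. Let $\beta(s)$ equal $1$ for $s\le1$, equal $0$ for $s\ge2$, and equal $1-3(s-1)^2+2(s-1)^3$ in between. Put
$$
\begin{aligned}
\omega_k(z)&=\|z-y_k\|^2-\sum_{j\ne k}\beta(\|z-y_j\|)\operatorname{dist}(z,\Lambda_{jk}),\\
\psi(s)&=1-\gamma s-\big(s-(R+1)^2\big)_+^2,\\
\chi_k(z)&=\big(\psi(\omega_k(z))\big)_+ .
\end{aligned}
$$
The sum in $\omega_k$ steers an agent around other targets on its way.

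Let $\varphi$ be the continuous function that equals each integer $l$ on $[l-\frac13,l+\frac13]$ and is affine between these intervals. Define
$$
\begin{aligned}
P_i&=\max_k\ \varphi(r_k/\tau)\,\chi_k(x_i),\\
\Theta_i&=\min\Big\{1,\ \min_k\Big[\big(2-8\operatorname{dist}(r_k/\tau,\mathbb Z)\big)_++\big(\|x_i-y_k\|-R-2\big)_+\Big]\Big\}.
\end{aligned}
$$
The second controller is
$$\dot x_i=f_i(X)=-\nabla_iE+\eta\,\Theta_i\nabla_iP_i. \tag{3}$$
As in [1], a nonreciprocal term is added to a baseline gradient flow. The factor $\Theta_i$ switches this term off when nearby hop counts cannot be read. The field is defined almost everywhere, and solutions are Filippov solutions in $X$. Like (1), it needs no common frame.

**Theorem 3.** *Let $d\ge2$. Then (3) is a regular local rule, and all speeds are at most $5N\sigma$. Let $Y$ be any configuration satisfying Assumption 1. For almost every $X(0)$ with $\nu\ge n_{\rm B}$, every solution converges to a point of $\mathcal T$ and satisfies*
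$$\max_j\min_i\|x_i(t)-y_j\|\le\sigma\exp\Big(-\frac{t-T}{16N^3}\Big)\qquad(t\ge T).$$
*Here $T=CN^{16}(\delta_{\rm A}/\sigma)^6$, and $C$ is an absolute constant.*

*Proof.* See Appendix C. ∎

**Remark 2.** We have not optimized the exponents. All results assume exact measurements, and we make no claim that the distance traveled is optimal.

## V. Applications

### A. Random Deployments

**Corollary 1.** *Let $d=2$ and $n_{\rm A}=n_{\rm B}=N$, with independent uniform initial positions in the unit square. Let $\pi N\delta_{\rm A}^2=c\log N$ for a constant $c>0$, and let $\sigma=N^{-2}$. The following hold with probability tending to one as $N\to\infty$.*

*(a) If $c>1$, both (1) and (3) achieve matching. The time $T$ in Theorem 3 is polynomial in $N$.*

*(b) If $c<1$, every local rule that satisfies C1 and keeps group B at rest fails.*

*Proof.* (a) The probability that $Y$ is not separated is $O(N^2\sigma^2)\to0$. For some $c'>1$ and large $N$, we have $\pi NR^2\ge c'\log N$. Above this threshold, $G_R(Y)$ is connected with probability tending to one [17].

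Consider separately the interior, the sides, and the corners of the square. The expected number of unlinked agents is at most
$$N^{1-c'}+4RN^{1-c'/2}+4R^2N^{1-c'/4}\to0 .$$
So $\nu=N$ with probability tending to one, and Theorems 1 and 3 apply.

(b) Choose $\varepsilon>0$ with $c(1+\varepsilon)^2<1$. The square contains on the order of $N/\log N$ disjoint discs of radius $(1+\varepsilon)\delta_{\rm A}$. Each is free of targets with probability $N^{-c(1+\varepsilon)^2+o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some disc is free of targets with probability tending to one.

The concentric disc of radius $\varepsilon\delta_{\rm A}$ contains an agent of group A with probability tending to one. That agent never moves, by C1, so matching fails. ∎

### B. Time-Invariant Directed Graphs

Let $\mathcal P$ now be an arbitrary fixed bipartite graph. Agent $i$ senses target $j$ when $(i,j)\in\mathcal P$. Two agents that share a target sense each other and know which targets they share. This directed graph satisfies Assumption 1 of [1], and (1) with $R=\infty$ is distributed over it.

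**Theorem 4.** *In this setting, for almost every initial state with separated $Y$, the flow (1) converges to a state $X^*$ with the following property. There is a maximum matching $\mathcal M$ of $\mathcal P$ such that, for every $(i,j)\in\mathcal M$,*

- *$\|x_i^*-y_j\|<\sigma$;*
- *$x_i^*=y_j$ if $j$ is covered by every maximum matching.*

*In particular, if $\mathcal P$ has a matching that covers all targets, then matching is achieved.*

*Proof.* By Lemma 1(a), Lemma 2 applies to the limit for almost every initial state. Pair each agent in $\Gamma$ with the target at which it is docked. Pair each target outside $S$ with an agent that occupies it. By Lemma 2(a), this defines a matching $\mathcal M$.

Since $R=\infty$, the set $\Gamma\cup(\mathcal N_{\rm B}\setminus S)$ is a vertex cover of $\mathcal P$. Its size is $|\mathcal M|$, so $\mathcal M$ is maximum.

Let $j\in S$. By Lemma 2(b) and Hall's theorem, $\Gamma$ can be matched into $S\setminus\{j\}$. This gives a maximum matching that misses $j$. Therefore every target covered by all maximum matchings lies outside $S$ and is occupied by its partner. ∎

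## VI. Conclusions

When the resting group is connected and enough moving agents start near it, dynamic matching can be achieved almost globally with unidirectional sensing between the groups. A smooth gradient flow suffices in every dimension. For $d\ge2$, a discontinuous gradient-based controller also gives a polynomial time bound. For regular local rules, the connectivity condition is sharp up to the margin $4\sigma$.

Two questions remain open. One is exact matching when only the smaller group can sense. The other is whether a local rule can approach the minimum total travel distance.

## Appendix

### A. Proof of Lemma 1

(a) By (2), no agent leaves a ball that contains all initial positions of both groups. The claim follows from F1 and F2.

(b) By (2) and uniqueness of solutions, an initially unlinked agent never moves.

Suppose that agent $i$ is initially linked but converges to a point $z$ at which it is unlinked. Then $x_i(0)\ne z$. Every target $j$ linked to $i$ at time $t$ satisfies $\|y_j-x_i\|<\|y_j-z\|$. Let $c=\sum_jc_{ij}$. The identity
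$$2(x_i-z)^\top(y_j-x_i)=\|y_j-z\|^2-\|y_j-x_i\|^2-\|x_i-z\|^2$$
gives
$$\frac{d}{dt}\|x_i-z\|^2\ge-c\,\|x_i-z\|^2. \tag{4}$$

The linked targets lie in the open half-space of points closer to $x_i(t)$ than to $z$. So their convex hull does not contain $z$. There are finitely many sets of targets, so this hull is at distance at least $2\varepsilon$ from $z$, for some $\varepsilon>0$ independent of $t$.

Once $\|x_i-z\|\le\varepsilon$, equation (2) gives $\|\dot x_i\|\ge\varepsilon c$. By F1, $\int_0^\infty c\,dt<\infty$. Then (4) contradicts $x_i\to z$.

(c) At the given state, let $O_j\ne\emptyset$ be the set of agents occupying $j$, and let $O=\bigcup_jO_j$. For $i\in O_j$, put $e_i=x_i-y_j$. In a neighborhood of the state,
$$v_j=w_j(X,Y)\prod_{i\in O_j}\|e_i\|^2,$$
where $w_j$ is positive and $C^1$. After shrinking the neighborhood, there is a constant $C$ such that
$$\sum_{i\in O}e_i^\top\nabla_iv_j\ge(2|O_j|-C\|e\|)\,v_j\ge v_j,\qquad\|\nabla_iV\|\le CV\quad(i\notin O).$$
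Thus $\frac d{dt}\|e\|^2\le-2V$. So $\|e\|$ does not increase, and $\int V\,dt\le\|e(0)\|^2/2$. Each agent outside $O$ therefore travels at most $C\|e(0)\|^2/2$. This proves stability.

If $n_{\rm A}=n_{\rm B}$, every $O_j$ is a singleton and $O=\mathcal N_{\rm A}$. Then $V$ is bounded below by a positive multiple of $\|e\|^2$, which gives exponential convergence. ∎

### B. Proof of Lemma 2

We first show that the kernels have the required curvature. Write $\hat z=z/\|z\|$.

**Lemma 3.** *(a) Let $Q\succeq I_d$ and $\operatorname{tr}Q\le2d-1$. Then $\langle Q,\nabla^2h(z)\rangle>0$ for $\sigma/\sqrt3\le\|z\|<R$.*

*(b) Let $0<\|z\|<\sigma$, $Q=I_d+(d-1)\hat z\hat z^\top$, and $m\ge1/2$. Then $\langle Q,\,m\nabla^2\log\rho(z)-\nabla^2h(z)\rangle<0$.*

*Proof.* Put $s=\|z\|^2/\sigma^2$. For a function $F$ of $s$,
$$\sigma^2\langle Q,\nabla_z^2F\rangle=2F'\operatorname{tr}Q+4sF''\,\hat z^\top Q\hat z .$$

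Write $h=\kappa H$ with $H=H_1H_2$, where $H_1=(1+s)^{-4d}$ and $H_2=(1-s\sigma^2/R^2)_+^3$. Both factors are nonnegative, nonincreasing, and convex. Hence
$$H''\ge H_1''H_2+2H_1'H_2'\ge\frac{4d}{1+s}|H'| .$$
For $Q$ as in (a), it follows that
$$\sigma^2\langle Q,\nabla^2h\rangle\ge\kappa|H'|\Big(\frac{16ds}{1+s}-4d+2\Big).$$
This is positive when $s\ge1/3$ and $\|z\|<R$, which proves (a). Since $|H'|\le7d$, it is at least $-28d^2\kappa\ge-1$ for all $s$.

For (b), let $F=\log(1-(1-s)^3)$ and $u=1-s$. The function $sF'=3u^2/(1+u+u^2)$ decreases in $s$, so $sF''\le-F'$. Here $\operatorname{tr}Q=2d-1$ and $\hat z^\top Q\hat z=d$. Therefore
$$\sigma^2\langle Q,\nabla^2\log\rho\rangle\le-2F'<0 .$$
For $s\ge1/3$, the claim now follows from (a). For $s<1/3$, we have $F'\ge3u^2\ge4/3$. So $\sigma^2$ times the expression in (b) is at most $-4/3+1<0$. ∎

*Step 1: for almost every $Y$, no agent in $\Gamma$ occupies a target.*

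Suppose that at a second-order critical point, an agent in $\Gamma$ occupies a target $k$. Then $k\notin S$. Let $X'$ collect the positions of the agents that occupy no target. Form $U(X',Y)$ from $\sum_{j\in S}v_j$ by replacing the position of each occupying agent with the position variable of its target.

Each $v_j$ with $j\notin S$ is at a minimum. It also remains zero when only $X'$ varies. In $U$, the variable $y_k$ enters only through the agents occupying $k$. Hence
$$\nabla_{X'}U=0,\qquad\nabla_{y_k}U=0,\qquad\nabla^2_{X'}U\succeq0. \tag{5}$$

By separation, the factors $\rho$ of these agents in $U$ are locally equal to one. Lemma 3(a) with $Q=I_d$ gives
$$\operatorname{tr}\nabla^2_{y_k}U=-\sum_{i\text{ occupying }k}\ \ \sum_{j\in S:\,(i,j)\in\mathcal P}q_j\operatorname{tr}\nabla^2h(y_k-y_j)<0. \tag{6}$$

There are finitely many occupation patterns and choices of $k$. For each, (5) and (6) define a semialgebraic set of pairs $(X',Y)$. Suppose that its projection to $Y$ has positive measure. By F3, the conditions hold along a $C^1$ map $X'(Y)$ on an open set.

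Let $J=\partial X'/\partial y_k$. Differentiating the two equalities in (5) gives
$$U_{X'X'}J+U_{X'y_k}=0,\qquad U_{y_kX'}J+U_{y_ky_k}=0 .$$
Thus $U_{y_ky_k}=J^\top U_{X'X'}J\succeq0$, contrary to (6). So all these projections are null. From now on, $Y$ lies outside them.

*Step 2: a bound on the Hessian.*

Let the direction $\xi$ move only agents in $\Gamma$. By Step 1, every $v_j$ with $j\notin S$ remains zero along $\xi$. For $j\in S$ and $(i,j)\in\mathcal P$, put
$$M_{ij}=q_j\big(m_j\nabla^2\log\rho-\nabla^2h\big)(x_i-y_j).$$
Put $M_{ij}=0$ for $(i,j)\notin\mathcal P$, and let $M_i=\sum_{j\in S}M_{ij}$. Differentiating $\log v_j$ twice gives
$$D^2v_j[\xi]=\sum_i\xi_i^\top M_{ij}\xi_i+\frac{(Dv_j[\xi])^2}{v_j}-v_j\frac{(Dm_j[\xi])^2}{m_j^2}.$$
If no moving agent is docked at $j$, then $Dq_j[\xi]=0$ and the last two terms cancel. Let $S_\xi$ be the set of targets in $S$ at which a moving agent is docked. We obtain
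$$0\le D^2V[\xi]\le\sum_i\xi_i^\top M_i\xi_i+\sum_{j\in S_\xi}\frac{(Dv_j[\xi])^2}{v_j}. \tag{7}$$

Each $i\in\Gamma$ has a vector $\zeta_i$ with $\zeta_i^\top M_i\zeta_i<0$. To see this, consider two cases.

- If $i$ is docked at no target in $S$, Lemma 3(a) with $Q=I_d$ gives $\operatorname{tr}M_i<0$.
- If $i$ is docked at $k\in S$, take $Q$ from Lemma 3(b) with $z=x_i-y_k\neq0$. Then $\langle Q,M_{ik}\rangle<0$. Lemma 3(a) gives $\langle Q,M_{ij}\rangle\le0$ for all other $j\in S$. So $\langle Q,M_i\rangle<0$.

*Step 3: counting directions.*

Take $\xi_i=a_i\zeta_i$ with scalars $a_i$, not all zero. The first sum in (7) is then negative, so the second sum cannot vanish.

If some $i\in\Gamma$ is docked at no target in $S$, moving $i$ alone gives $S_\xi=\emptyset$. If two agents are docked at the same $k\in S$, we can move these two so that $Dv_k[\xi]=0$. Both cases contradict (7). This proves (a).

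For (b), let $S_I$ be the set of targets in $S$ linked to $I$, and move only the agents in $I$. Then $Dv_j[\xi]=0$ for $j\notin S_I$. The linear functionals $Dv_j[\xi]$, $j\in S_I$, sum to $DV[\xi]=0$. They therefore impose at most $|S_I|-1$ independent conditions on the $|I|$ scalars $a_i$. If $|S_I|\le|I|$, some nonzero choice annihilates them all. This again contradicts (7). ∎

### C. Proof of Theorem 3

We keep $\sigma=1$ and fix a separated $Y$. From Step 3 on, $G_R(Y)$ is connected. Write $r^*=\max_jr_j$.

*Step 1: elementary properties.*

The balls of radius 2 around the targets are disjoint. So at most one term of the sum in $\omega_k$ is nonzero at any point. That term is at most 2, its gradient has norm at most 4, and it occurs only where $\|z-y_k\|>3$. In particular,
$$\max\{0,\|z-y_k\|^2-2\}\le\omega_k(z)\le\|z-y_k\|^2 .$$

The zero $s_0$ of $\psi$ lies between $(R+1)^2$ and $(R+1)^2+1$, and $\gamma\le|\psi'|\le3$ on $[0,s_0]$. It follows that:

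- $0\le\chi_k\le1$, and $\chi_k$ is $12R$-Lipschitz;
- the support of $\chi_k$ lies in the open ball of radius $R+2$ around $y_k$;
- the set $\mathcal D=\bigcup_k\{\chi_k>0\}$ is the union of the open balls of radius $\sqrt{s_0}>R$ around the targets.

The quantities $\nabla_iE$, $P_i$, and $\Theta_i$ use only positions within distances $R+2$, $R+3$, and $R+4$ of $x_i$, respectively. So (3) is a local rule, and it satisfies C1.

The function $\varphi(r_k/\tau)$ is at most $2N$ and is $6N$-Lipschitz. Hence $P_i$ is $30NR$-Lipschitz in $X$. Let $g=\mu/(3N^2)=1/(96N^5)$. The choice of $\eta$ gives
$$\operatorname{Lip}\Big(\eta\sum_iP_i\Big)\le\frac g4,\qquad\|f+\nabla E\|\le\frac g4. \tag{8}$$
Since $\|\nabla_iE\|\le2\mu+4N$, all speeds are at most $5N$.

In the region $r^*<\tau/3$, all $P_i$ and the second sum in $E$ vanish. There,
$$f=-\mu\nabla\sum_jr_j^2. \tag{9}$$
So only the agents nearest to a target move, and they move straight toward it. This proves C2.

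*Step 2: almost all solutions avoid the discontinuities.*

All functions involved are semialgebraic, and $d\ge2$. So there is a closed null set $\mathcal Z$ outside which the following hold:

- every $P_i$ is $C^1$;
- no agent lies on a line $\Lambda_{jk}$, or at distance 0 or 1 from a target;
- no two agents are equidistant from a target.

Outside $\mathcal Z$, the function $E$ is $C^1$ and $f$ is continuous. Each nonvacant target then has a unique nearest agent, which we call its *owner*.

We claim that, locally,
$$\langle f(X)-f(X'),X-X'\rangle\ge-C\|X-X'\|^2\qquad(X,X'\notin\mathcal Z). \tag{10}$$

First, $E$ is semiconcave. Indeed, $r_j^2$ is a minimum of smooth functions. A term $(r_k-\tau-\|x_i-y_j\|)_+^2$ vanishes near any point with $r_k<\tau$. Near any other point, its argument is semiconcave. So $-\nabla E$ satisfies (10).

Next, fix a state and an agent $i$. Suppose that some $k$ with $\|x_i-y_k\|<R+2$ has $\operatorname{dist}(r_k/\tau,\mathbb Z)>1/4$. Then $\Theta_i$ vanishes nearby. Otherwise, all values $\varphi(r_k/\tau)$ that affect $P_i$ are locally constant. In that case, $-P_i$ is locally a semiconcave function of $x_i$ alone. Since $\Theta_i$ is Lipschitz with values in $[0,1]$ and $\nabla_iP_i$ is bounded, the second term of (3) also satisfies (10).

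Because $f$ is bounded, (10) holds with one constant on each bounded set. It passes to limits and convex combinations, and so to the Filippov map. Thus two solutions starting in a given ball satisfy
$$\|X(0)-X'(0)\|\le C_t\|X(t)-X'(t)\| .$$
For fixed $t$, the map $X(t)\mapsto X(0)$ is therefore well defined and Lipschitz. It sends null sets to null sets.

Consider the pairs $(X(0),t)$ for which some solution has $X(t)\in\mathcal Z$. By F4 and the Arzelà–Ascoli theorem, they form a closed set. We have just shown that each of its time sections is null. By Fubini's theorem, for almost every $X(0)$, every solution satisfies $X(t)\notin\mathcal Z$ and $\dot X=f(X)$ for almost all $t$. We consider only such solutions below.

*Step 3: a small gradient encodes hop counts.*

**Lemma 4.** *Let $X\notin\mathcal Z$, $r^*\ge\tau/3$, and $\|\nabla E\|<g$. Then some target is vacant. If $\ell_j$ is the distance in $G_R(Y)$ from $j$ to the set of vacant targets, then*
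$$2N-\ell_j-\tfrac18\le r_j/\tau\le2N-\ell_j .$$

*Proof.* For an agent $i$ docked at $j$, let $e_i=x_i-y_j$. For $s<1$, let $I_s$ be the set of docked agents with $\|e_i\|\le s$. Call the numbers $p=r_k-\tau-\|e_i\|$, for $k\sim j$, *overlaps*. Only positive overlaps contribute to the derivative of the second sum in $E$.

Suppose that $r^*<1$. Take $\xi_i=e_i$ on $I_{r^*}$ and zero elsewhere. Each $r_j$ has derivative $r_j$, and each positive overlap $p$ has derivative $p+\tau>0$. So $DE[\xi]\ge2\mu(r^*)^2$, while $\|\xi\|\le\sqrt N\,r^*$. This gives $\|\nabla E\|\ge2\mu\tau/(3\sqrt N)\ge g$, a contradiction. Hence some target is vacant.

For the lower bound, fix a positive overlap $p=r_k-\tau-\|e_i\|$, and let $s=\|e_i\|$. Move all agents in $I_s$ radially outward at unit speed. If the value $r_{k'}$ in a positive overlap increases, then $r_{k'}\le s$, so the agent in that overlap also belongs to $I_s$. Hence no positive overlap increases. The chosen overlap decreases at unit rate, because $r_k>s$. Therefore
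$$-\sqrt N\,g\le DE[\xi]\le2\mu N-2p .$$
This yields $p\le2\mu N=\tau/(8N)$.

Applying this bound to the owners gives $r_j\ge r_k-\tau-\tau/(8N)$ whenever $j\sim k$. The same inequality is trivial for vacant $j$. Summing along a shortest path to a vacant target proves the lower bound, since $\ell_j<N$. In particular, $r_j>1/2$ for all $j$.

For the upper bound, let $j$ be nonvacant. Suppose that $r_k\le r_j+\tau$ for all $k\sim j$. Then the owner of $j$ has no positive overlap. Moving it outward at unit speed decreases no positive overlap, so $DE[\xi]\ge2\mu r_j>g$. This is a contradiction.

Thus every nonvacant $j$ has a neighbor $k$ with $r_k>r_j+\tau$. Following such neighbors leads to a vacant target after at least $\ell_j$ steps. Hence $r_j\le1-\ell_j\tau$. ∎

*Step 4: uniform descent.*

An agent that starts in $\mathcal D$ stays in $\mathcal D$. To see this, suppose that it first reaches a point $z\notin\mathcal D$ at a finite time. Shortly before, it is more than 2 away from all targets. Its velocity is then zero or of the form $c(t)(y_k-x_i)$, where $c\ge0$ is bounded, $k$ may depend on time, and $\|y_k-x_i\|<\sqrt{s_0}\le\|y_k-z\|$. Inequality (4) applies and rules out reaching $z$. Since $\nu\ge n_{\rm B}$, at least $n_{\rm B}$ agents lie in $\mathcal D$ at all times.

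Define
$$W=E-\eta\sum_iP_i,\qquad b=\eta N\gamma .$$
We claim that $\dot W\le-b^2$ at almost every time with $r^*\ge\tau/3$.

If $\|\nabla E\|\ge g$, then (8) gives
$$\dot W\le-\|\nabla E\|^2+\frac g2\|\nabla E\|+\frac{g^2}{16}\le-\frac{g^2}4\le-b^2 .$$

If $\|\nabla E\|<g$, Lemma 4 applies. All $\Theta_i$ equal one, and the values $\varphi(r_k/\tau)=2N-\ell_k\ge N$ are locally constant. So each $P_i$ locally depends on $x_i$ alone. Hence $f=-\nabla W$ and $\dot W=-\|f\|^2$. It suffices to find one agent with $\|f_i\|\ge b$.

Some target is vacant, so there are fewer than $n_{\rm B}$ owners. Choose an agent $i$ in $\mathcal D$ that is not an owner. Let $k$ attain the maximum in $P_i$, which is positive.

Agent $i$ is not docked at $k$. Otherwise $k$ is nonvacant and has a neighbor $l$ with $\ell_l=\ell_k-1$. Since $\omega_l(x_i)\le(R+1)^2$, we have $\chi_l(x_i)\ge1-1/(4N)$. Then
$$(2N-\ell_l)\,\chi_l(x_i)\ge2N-\ell_k+\tfrac12,$$
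which contradicts the choice of $k$.

We now have
$$f_i=-\nabla_iE-a\nabla\omega_k(x_i),\qquad a=\eta(2N-\ell_k)\,|\psi'(\omega_k(x_i))|\ge b .$$
If $i$ is not docked at any target, then $\nabla_iE=0$, and $\|\nabla\omega_k(x_i)\|\ge1$ by Step 1. So $\|f_i\|\ge b$.

Suppose instead that $i$ is docked at $j\ne k$. Since $i$ is not an owner, $-\nabla_iE$ is a nonnegative multiple of $e=x_i-y_j$. Let $u$ be the unit vector from $y_j$ toward $y_k$. Since $x_i\notin\Lambda_{jk}$, we can write
$$e=\|e\|(u\cos\vartheta+u'\sin\vartheta),$$
with a unit vector $u'\perp u$ and $\sin\vartheta>0$. Then
$$-\nabla\omega_k(x_i)=2\|y_k-y_j\|\,u-2e+u' .$$
Take $w=u$ if $\cos\vartheta\ge0$, and $w=u\sin\vartheta-u'\cos\vartheta$ otherwise. In both cases,
$$\|w\|=1,\qquad w^\top e\ge0,\qquad-w^\top\nabla\omega_k(x_i)\ge1 .$$
Hence $\|f_i\|\ge w^\top f_i\ge b$. This proves the claim.

*Step 5: the time bound.*

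The function $W$ takes values between $-2N^2\eta$ and $N^2+\mu N$. This interval has length less than $2N^2$. By Step 4, the solution enters the region $r^*<\tau/3$ by time
$$\frac{2N^2}{b^2}=\frac{32N^2(R+1)^4}{\eta^2}\le CN^{16}R^6 .$$
In that region, (9) gives $\dot r_j=-2\mu r_j$ almost everywhere, so the solution stays there. Since $2\mu=1/(16N^3)$, the stated bound follows. Finally, $\|f_i\|\le2\mu r^*$ is integrable from then on, so the solution converges to a point of $\mathcal T$. ∎

## References

[1] Y. Watanabe, K. Sakurama, and H.-S. Ahn, "Gradient-based distributed controller design over directed networks," arXiv:2304.10921, 2023.

[2] S. L. Smith and F. Bullo, "Target assignment for robotic networks: Asymptotic performance under limited communication," arXiv:cs/0703067, 2007.

[3] M. M. Zavlanos and G. J. Pappas, "Dynamic assignment in distributed motion planning with local coordination," *IEEE Trans. Robot.*, vol. 24, 2008.

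[4] J. Yu, S.-J. Chung, and P. G. Voulgaris, "Target assignment in robotic networks: Distance optimality guarantees and hierarchical strategies," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] N. Fujinaga, H. Ono, S. Kijima, and M. Yamashita, "Pattern formation through optimum matching by oblivious CORDA robots," in *Proc. OPODIS*, 2010.

[6] K. Sakurama and H.-S. Ahn, "Multi-agent coordination over local indexes via clique-based distributed assignment," *Automatica*, vol. 112, 2020.

[7] M. Amir, Y. Koifman, Y. Bloch, A. Barel, and A. M. Bruckstein, "Multi-agent distributed and decentralized geometric task allocation," arXiv:2210.05552, 2022.

[8] W. Li and C. G. Cassandras, "Distributed cooperative coverage control of sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2005.

[9] C. I. Connolly, J. B. Burns, and R. Weiss, "Path planning using Laplace's equation," in *Proc. IEEE Int. Conf. Robotics and Automation*, 1990.

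[10] N. Boumal, V. Voroninski, and A. S. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," in *Proc. NIPS*, 2016.

[11] M. Rubenstein, A. Cornejo, and R. Nagpal, "Programmable self-assembly in a thousand-robot swarm," *Science*, vol. 345, 2014.

[12] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," in *Proc. DISC*, 2018.

[13] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

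[17] M. D. Penrose, "The longest edge of the random minimal spanning tree," *Ann. Appl. Probab.*, vol. 7, 1997.
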